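\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Sharp global complexity of Douglas-Rachford splitting\\ for regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindb\"ack, Wang and Johansson proved that their Douglas-Rachford solver for regularized optimal transport eventually converges linearly if the regularizer is locally polyhedral and the limit is non-degenerate. We prove an explicit global bound that needs neither hypothesis. On an $m\times n$ problem with an $M$-smooth and $\mu$-strongly convex regularizer, the unmodified method with stepsize $\rho$ reaches accuracy $\epsilon$ in
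\[
O\Big(\frac{\sqrt{mn}}{\delta}\,d_0+\Big(\rho M\,mn\min(m,n)+\frac1{\rho\mu}\Big)\log\frac{3d_0}{\epsilon}\Big)
\]
iterations, for every cost matrix. Here $d_0$ is the initial distance to the fixed points, and $\delta$ depends only on the marginals. Each of the three terms is necessary up to an absolute constant. We obtain similar bounds without strong convexity, including for the unregularized problem and, when the marginals are indecomposable, for the group lasso.
\end{abstract}

\section{Introduction}

Domain adaptation, generative modelling and many other applications of optimal transport (OT) call for transportation plans that are sparse or otherwise structured. Such plans are computed from
\begin{equation}\label{eq:ot}
\underset{X\in\R^{m\times n}_+}{\text{minimize}}\ \ \ip{C}{X}+h(X)
\qquad\text{subject to}\qquad X\ones_n=p,\quad X^\top\ones_m=q,
\end{equation}
where $p,q$ are probability vectors, $C$ is a cost matrix, and $h$ is a closed, proper and convex regularizer. Lindb\"ack, Wang and Johansson \cite{lwj} showed that Douglas-Rachford (DR) splitting gives a fast GPU solver for \eqref{eq:ot}, which they named RDROT. Their analysis assumes that the iterates approach a non-degenerate, that is, strictly complementary, limit. The support of the solution is then found in finitely many steps \cite[Theorem 1]{lwj}, and for locally polyhedral $h$ the convergence is linear from then on \cite[Theorem 2]{lwj}.

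These results do not say how long the first phase lasts, or how fast the second one is. The linear rate also excludes the quadratic and group-lasso regularizers, for which the solver was built. We address all three points without changing the algorithm.

\subsection{Contributions}
\begin{itemize}
\item We bound the error of the last iterate for every iteration, stepsize and starting point (Theorem~\ref{thm:main}). Neither strict complementarity nor uniqueness of solutions is assumed. The result covers the quadratic, hypentropic, weighted $\ell_1$ and constrained problems of \cite{lwj} for all marginals. It covers the group lasso for indecomposable marginals, and this restriction cannot simply be dropped (Proposition~\ref{prop:gl}).
\item We prove matching lower bounds for smooth, strongly convex regularizers, for all problem sizes and stepsizes (Theorem~\ref{thm:lower}). This determines the worst-case rate and the worst-case length of the initial phase up to absolute constants.
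\item The main tool is an inequality that transfers error bounds for averaged DR iterates to the last iterate (Lemma~\ref{lem:block}). It shows that, on strongly convex problems, RDROT attains an accelerated rate without restarts or momentum.
\end{itemize}

\subsection{Related Work}

For $h=0$, Mai, Lindb\"ack and Johansson \cite{mlj} proved global linear convergence with an unquantified error-bound constant. The local analysis of \cite{lwj} rests on that of Liang, Fadili and Peyr\'e \cite{lfp}. Ding, Lu and Yang \cite{dly} recently obtained local linear rates for many non-polyhedral problems, still near a strictly complementary solution. Two-phase analyses that allow degenerate limits are due to Lu and Yang \cite{ly} and D\'iaz et al.\ \cite{dily}. Their bounds involve regularity constants and margins of the limit point. The usual route to such results, through metric subregularity, gives an iteration count that is quadratic in the subregularity modulus. Restarts are used to make it linear \cite{ahll,dly}. The tight rates of Giselsson and Boyd \cite{gb} need no restarts, but they require a smoothness property that the constraint $X\ge0$ destroys.

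The closest explicit bounds concern linear programs and other algorithms. Hinder \cite{hinder} analyzed restarted PDHG on totally unimodular programs. For unregularized OT, Lu and Yang \cite{pdot} showed that this method has restart periods $O((m+n)^{3/2})$ after identification. Before identification, their bound is $O((m+n)^3)$ times the ratio between the size and the precision of the data. Cole et al.\ \cite{chtv} designed a first-order method governed by circuit imbalances, and our path and cycle decompositions are a proximity argument of the same classical kind. For quadratic regularization, Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{gnr} proved a dual error bound when one marginal has a density. We are not aware of matching global upper and lower bounds for a splitting method on \eqref{eq:ot}.

Lemma~\ref{lem:block} is inspired by the equipartition of energy in damped oscillators. For heavy-ball methods, acceleration under quadratic growth without uniqueness was proved by Aujol et al.\ \cite{adlr}. Our lower bounds on the rate use the reduction of DR to invariant planes from \cite{bbnpw,dz}.

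\subsection*{Notation}
We take $m,n\ge2$ and put $\ell=\min(m,n)$. The norm $\|\cdot\|$ is the Frobenius norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $I\subseteq[m]$ and $J\subseteq[n]$, we write $p(I)$, $q(J)$ and $X(I,J)$ for the sums of the corresponding entries. Let $\cX$ be the affine set defined by the marginal constraints, and let $L$ be the parallel subspace, so that $L^\perp=\{a\ones_n^\top+\ones_mb^\top\}$. The orthogonal projections onto $L$ and $L^\perp$ are $P$ and $Q$, and $X_\circ=Q(pq^\top)$. Thus $\cX=X_\circ+L$.

\section{Regularized Optimal Transport}

The marginals enter our bounds through a single number.

\begin{definition}[Mass gap]
The mass gap of $(p,q)$ is
\[
\delta=\min\{|p(I)-q(J)|:\ I\subseteq[m],\ J\subseteq[n],\ p(I)\ne q(J)\}.
\]
The marginals are \emph{indecomposable} if $p(I)=q(J)$ only for $(I,J)=(\emptyset,\emptyset)$ and $(I,J)=([m],[n])$.
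\end{definition}

Almost all marginals are indecomposable. Uniform marginals have $\delta=1/\mathrm{lcm}(m,n)$, and they are indecomposable exactly when $m$ and $n$ are coprime.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(a)] On $\R_+^{m\times n}$, the regularizer is the sum of a convex function $h_0:\R^{m\times n}\to\R$ with $M$-Lipschitz gradient and the indicator of $\{X:X_{ij}=0\text{ for }(i,j)\notin\cE\}$, for some $\cE\subseteq[m]\times[n]$. In this case we set $\lambda=0$.
\item[(b)] The marginals are indecomposable, and there are $M,\lambda\ge0$ such that every solution $\bar X$ of \eqref{eq:ot} admits a matrix $U$ with
\begin{equation}\label{eq:curv}
h(\bar X+F)\le h(\bar X)+\ip{U}{F}+\frac12\sum_{\bar X_{ij}>0}\Big(M+\frac{\lambda}{\bar X_{ij}}\Big)F_{ij}^2
\end{equation}
whenever $|F_{ij}|\le\bar X_{ij}$ for all $i,j$.
\end{enumerate}
\end{assumption}

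The regularizers in (a) satisfy \eqref{eq:curv}, and the constants in \eqref{eq:curv} add when regularizers are added. The main examples are as follows.
\begin{itemize}
\item The quadratic regularizer $\frac\alpha2\|X\|^2$ satisfies (a) with $M=\alpha$.
\item The hypentropic regularizer is separable with second derivative $(x^2+\beta^2)^{-1/2}$. It satisfies (a) with $M=1/\beta$ and is strongly convex on bounded sets.
\item A weighted $\ell_1$ norm can be absorbed into $C$. We call (a) with $h_0=0$ and $M=0$ the \emph{linear case}.
\item The group lasso $\sum_g\lambda_g\|X_g\|$, with possibly overlapping groups, satisfies \eqref{eq:curv} with $M=0$ and $\lambda=\max_{ij}\sum_{g\ni(i,j)}\lambda_g$. This follows from $\|x+z\|\le\|x\|+(2\ip xz+\|z\|^2)/(2\|x\|)$ for $x\neq 0$, and from $\|\bar X_g\|\ge\bar X_{ij}$ for $(i,j)\in g$.
\end{itemize}

Let $f=\ip C\cdot+\iota_{\R^{m\times n}_+}+h$. Denote the optimal value of \eqref{eq:ot} by $f^\star$ and its solution set by $\cP$. When $h$ is not strongly convex, we use the growth condition
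\begin{equation}\label{eq:qg}
f(X)-f^\star\ge\frac\mu2\dist(X,\cP)^2\qquad\text{for all }X\in\cX.
\end{equation}
A standard argument (cf.\ Zhou and So \cite{zs}) shows that it holds in all the examples above.

\begin{lemma}\label{lem:qg}
Let $h(X)=h_1(\mathcal AX)+\sum_g\lambda_g\|X_g\|$, possibly restricted to matrices supported on $\cE$. Here $\mathcal A$ is linear, $\lambda_g>0$, and $h_1$ is differentiable and strongly convex on bounded sets. If \eqref{eq:ot} is feasible, then \eqref{eq:qg} holds for some $\mu>0$.
\end{lemma}

In the linear case we also need a counterpart of $\delta$ for the cost. A \emph{cycle} is a matrix $\chi$ that alternates between $1$ and $-1$ along a simple cycle of the bipartite graph $\cE$ and is zero elsewhere. Let $\eta$ be the smallest nonzero value of $|\ip C\chi|$ over all cycles, with $\eta=\infty$ if there is none. Integer costs have $\eta\ge1$.

\subsection{Douglas-Rachford splitting for OT}

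RDROT is DR splitting with stepsize $\rho>0$, applied to $f+\iota_\cX$. Since the projection onto $\cX$ is $Z\mapsto X_\circ+PZ$, the iteration can be written as
\begin{equation}\label{eq:dr}
X_{k+1}=\prox_{\rho f}(Y_k),\qquad W_{k+1}=Y_k-X_{k+1},\qquad Y_{k+1}=X_\circ+PX_{k+1}+QW_{k+1}.
\end{equation}
Note that $W_k\in\rho\,\partial f(X_k)$. We assume throughout that \eqref{eq:dr} has a fixed point. For feasible instances of the examples above, this follows from the sum rule \cite[Theorem 23.8]{rock}. The map $Y_k\mapsto Y_{k+1}$ is nonexpansive, $Y_k$ converges to a fixed point $Y^\star$, and $X^\star=\prox_{\rho f}(Y^\star)$ solves \eqref{eq:ot} \cite[Theorem 25.6]{bc}.

We measure progress by the Fenchel--Young gap
\[
G(X,W)=\rho f(X)+(\rho f)^*(W)-\ip XW\ge0,
\]
which is convex in each argument and vanishes exactly when $W\in\rho\,\partial f(X)$. For $W\in L^\perp$, the function $G(\cdot,W)$ is constant on $\cP$. The set of scaled dual solutions $\cD=L^\perp\cap\rho\,\partial f(\bar X)$ is therefore the same for every $\bar X\in\cP$. By \eqref{eq:dr}, $Y_k$ is a fixed point if and only if $QX_{k+1}=X_\circ$ and $PW_{k+1}=0$, so the fixed points form the set $\cP+\cD$. Define the primal and dual errors
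\[
e_{\cP}(Y)=\dist(X_\circ+PY,\cP),\qquad e_{\cD}(Y)=\dist(QY-X_\circ,\cD).
\]
By orthogonality, $d_k:=\dist(Y_k,\cP+\cD)$ satisfies $d_k^2=e_\cP(Y_k)^2+e_\cD(Y_k)^2$.

\section{Global analysis of DR-splitting for regularized OT}

DR iterates tend to spiral, so a single step may make little progress even when the averaged iterates converge quickly. We therefore study blocks of steps. The next lemma shows that a block makes progress if one of the two errors is small \emph{at the average}, while the other is small \emph{on average}. It uses only the convexity of $f$ and the fact that $\cX$ is affine.

\begin{lemma}\label{lem:block}
Let $N\ge1$ and $\tilde Y=\frac1N\sum_{k=1}^NY_k$. Then
\[
d_0\le5\sqrt{d_0^2-d_N^2}+e_\cP(\tilde Y)+\frac3N\sum_{k=1}^Ne_\cD(Y_k).
\]
The same inequality holds with $e_\cP$ and $e_\cD$ exchanged.
\end{lemma}

The network structure of \eqref{eq:ot} gives global bounds on both errors. They involve the constants
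\begin{equation}\label{eq:const}
\kappa^2=2mn\ell,\qquad A=\rho\Big(M+\frac\lambda\delta\Big)\kappa^2,\qquad B=\frac1{\rho\mu},\qquad D=\frac{\sqrt{mn}}\delta .
\end{equation}

\begin{lemma}\label{lem:eb}
Let Assumption~\ref{ass} hold. For all $\bar X\in\cP$ and $W\in\dom(\rho f)^*$,
\begin{equation}\label{eq:deb}
\dist(QW,\cD)\le\kappa\|PW\|+\sqrt{2A\,G(\bar X,W)}+D\,G(\bar X,W).
\end{equation}
Let $\bar W\in\cD$, $X\in\dom f$ and $r=\dist(X,\cX)$. If \eqref{eq:qg} holds and $Dr\le1$, then
\begin{equation}\label{eq:peb}
\dist(X,\cP)\le\big(\kappa+\sqrt{2AB}\big)r+2\sqrt{B\,G(X,\bar W)}.
\end{equation}
In the linear case,
\begin{equation}\label{eq:leb}
\dist(X,\cP)\le\kappa r+\frac{\sqrt{2\ell}}{\rho\eta}\,G(X,\bar W).
\end{equation}
\end{lemma}

\subsection{Rate of convergence}

Combining the two lemmas gives our main result. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
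Let Assumption~\ref{ass} hold, and let $c=3\cdot10^4$. For every $\rho>0$, every $Y_0$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\|X_{k+1}-X^\star\|\le\|Y_k-Y^\star\|\le3d_0\exp\Big(-\frac{k-cK}{cS}\Big)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The regularizer is $\mu$-strongly convex on the ball of radius $d_0$ around $X^\star$, where $0<\mu\le M$, and
\[
S=\rho\Big(M+\frac\lambda\delta\Big)\kappa^2+\frac1{\rho\mu},\qquad K=\frac{\sqrt{mn}}{\delta}\,d_0.
\]
\item[(ii)] The growth condition \eqref{eq:qg} holds, and
\[
S=\kappa^2+\rho\Big(M+\frac\lambda\delta\Big)\kappa^2+\frac1{\rho\mu},\qquad K=\frac{\sqrt{mn}}{\delta}\,d_0.
\]
\item[(iii)] The problem is linear, and
\[
S=\kappa^2,\qquad K=\Big(\frac{\sqrt{mn}}{\delta}+\frac{\sqrt{2\ell}}{\rho\eta}\Big)d_0.
\]
\end{enumerate}
\end{theorem}

Thus the error is at most $\epsilon$ once $k\ge cK+cS\log(3d_0/\epsilon)$. In case (i), with $M$, $\lambda$ and $\mu$ given, the cost matrix affects this bound only through $d_0$. By Lemma~\ref{lem:qg}, case (ii) gives global linear convergence for the group lasso with any groups and any cost, provided that the marginals are indecomposable. If $\frac\alpha2\|X\|^2$ is added to the group lasso, then case (i) applies with $\mu=M=\alpha$.

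Case (iii) quantifies \cite[Theorem 2]{lwj}. The regularizer in that theorem is $C^2$ for $X>0$ and polyhedral near $X^\star$, so it is affine on the part of the orthant near $X^\star$. A tail of the sequence is then a run of \eqref{eq:dr} on a linear problem. It converges with factor $e^{-1/(c\kappa^2)}$, whether or not the limit is degenerate.

For irregular marginals, $\delta$ can be very small. If the solution is unique, the proof allows $\delta$ to be replaced by its smallest positive entry. In Assumption~\ref{ass}(b), indecomposability can then be replaced by the requirement that the support of the solution connects all rows and columns.

\paragraph{Support identification}
Suppose that $\prox_{\rho f}(Y)$ has the same support as $X^\star$ whenever $\|Y-Y^\star\|<\zeta$. For $h=\frac\alpha2\|\cdot\|^2$ with $\alpha\ge0$, one can take $\zeta=\min_{ij}|Y^\star_{ij}-\rho C_{ij}|$, which is positive exactly under the non-degeneracy assumption of \cite{lwj}. By \eqref{eq:main}, the support of $X_{k+1}$ is correct for all $k>cK+cS\log(3d_0/\zeta)$. The margin $\zeta$ therefore enters only logarithmically. At a degenerate limit, one can keep the entries of $X_{k+1}$ that exceed the right-hand side of \eqref{eq:main}. This recovers the support as soon as that threshold is less than half the smallest positive entry of $X^\star$.

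\paragraph{Stepsize selection}
In case (i) with $\lambda=0$, the stepsize $\rho=1/(\kappa\sqrt{\mu M})$ minimizes $S$ and gives $S=2\kappa\sqrt{M/\mu}$. For $m=n$ and quadratic regularization this is of order $n^{3/2}$, compared with $n^3$ in the linear case. Taking $K$ into account as well gives a bound with no instance-dependent constants.

\begin{corollary}\label{cor}
Let $m=n$, let the marginals be uniform, and let $h=\frac\alpha2\|\cdot\|^2$ with $\alpha>0$. Set $Y_0=pq^\top$ and $\rho=(n^3\alpha(1+\alpha))^{-1/2}$. For every $C\in[0,1]^{n\times n}$ and $0<\epsilon\le1/2$, we have $\|X_k-X^\star\|\le\epsilon$ after
\[
O\Big(n^{3/2}\sqrt{1+1/\alpha}\,\log\frac{1+1/\alpha}{\epsilon}\Big)
\]
iterations.
\end{corollary}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix any $m,n\ge2$ and $\rho>0$.
\begin{enumerate}
\item[(i)] Let $0<\mu\le M$ and $S=\rho M\kappa^2+1/(\rho\mu)$. There are an instance with $h=\frac\alpha2\|\cdot\|^2$, $\alpha\in\{\mu,M\}$, and a starting point such that
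\[
\|X_{k+1}-X^\star\|\ge e^{-601k/S}\|X_1-X^\star\|>0\qquad\text{for all }k\ge0.
\]
\item[(ii)] For every $\mu>0$, there are an instance with $h=0$ that satisfies \eqref{eq:qg} and a starting point such that
\[
\|Y_k-Y^\star\|\ge e^{-24k/\kappa^2}\|Y_0-Y^\star\|>0\qquad\text{for all }k\ge0.
\]
\item[(iii)] Let $h=\frac\alpha2\|\cdot\|^2$ with $\alpha\ge0$, and let $1/\delta$ be an integer greater than $\max(m,n)$. There are instances with mass gap $\delta$ and starting points with arbitrarily large $d_0$ for which $X_k$ equals the same infeasible matrix for all $1\le k\le\sqrt{mn}\,d_0/(2\delta)$.
\end{enumerate}
\end{theorem}

For $\lambda=0$ and $\mu\le M$, the value of $S$ is therefore optimal up to an absolute constant in all three cases of Theorem~\ref{thm:main}. So is the term $\sqrt{mn}\,d_0/\delta$ in $K$. Part (ii) also shows that, for $h=0$ and $m=n$, RDROT cannot match the local rate of the restarted method in \cite{pdot}.

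The instances in part (i) satisfy $\|Y_1-Y_0\|\le601d_0/S$, so their subregularity modulus is at least $S/601$. Combining subregularity with the usual inequality $d_{k+1}^2\le d_k^2-\|Y_{k+1}-Y_k\|^2$ would thus give at best $S^2$ in place of $S$.

Finally, some condition on the marginals is needed in Assumption~\ref{ass}(b).

\begin{proposition}\label{prop:gl}
Let $m=n=2$, let the marginals be uniform, and let $0\le\alpha\le2$. Take $C=(1-\frac\alpha2)\mathrm{Id}$ and $h(X)=\sqrt2\,\|(X_{12},X_{21})\|+\frac\alpha2\|X\|^2$. Then, for every $\rho>0$, there are no finite constants $S,K$ for which \eqref{eq:main} holds for all $k$ and all $Y_0$ with $d_0\le1$.
\end{proposition}

\section{Conclusions}

We have replaced the local guarantee for RDROT by a global one that allows curved regularizers and degenerate limits. For smooth, strongly convex regularizers, it gives the worst-case order of both phases of the algorithm for every stepsize. The bounds concern this particular method, and we do not claim that it is the fastest way to solve \eqref{eq:ot}. We have not optimized $c$, and we have not shown that the terms involving $\lambda$ and $\eta$ are sharp. For the group lasso without a quadratic term, the constant $\mu$ comes from Hoffman's bound and is not explicit.

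\appendix
\section{Theoretical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:qg}}

Fix $\bar X\in\cP$. The optimality conditions give
\[
C+\mathcal A^*\nabla h_1(\mathcal A\bar X)+\sum_g\lambda_gw_g-\Gamma\in L^\perp .
\]
Here $w_g$ is supported on $g$, with $\|w_g\|\le1$ and $\ip{w_g}{\bar X_g}=\|\bar X_g\|$, while $\Gamma\ge0$ on $\cE$ and $\ip\Gamma{\bar X}=0$. For feasible $X$ it follows that
\[
f(X)-f^\star=\big[h_1(\mathcal AX)-h_1(\mathcal A\bar X)-\ip{\nabla h_1(\mathcal A\bar X)}{\mathcal A(X-\bar X)}\big]+\sum_g\lambda_g\big(\|X_g\|-\ip{w_g}{X_g}\big)+\ip\Gamma X .
\]
On the bounded feasible set, each term vanishes on a polyhedron and dominates a positive multiple of the squared distance to it. For the first and last terms, these polyhedra are $\{\mathcal AX=\mathcal A\bar X\}$ and $\{\ip\Gamma X=0\}$. For a group with $\|w_g\|<1$, it is $\{X_g=0\}$. For a group with $\|w_g\|=1$, it is $\{X_g\in\R_+w_g\}$, because
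\[
\big\|X_g-\|X_g\|w_g\big\|^2=2\|X_g\|\big(\|X_g\|-\ip{w_g}{X_g}\big).
\]
The intersection of these polyhedra with the feasible polytope is $\cP$. By Hoffman's bound \cite{hoffman}, the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. This gives \eqref{eq:qg}. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

We begin with identities that hold for any $\bar X\in\cP$ and $\bar W\in\cD$. Since $G(\bar X,\bar W)=0$, expanding the definition of $G$ gives
\begin{equation}\label{eq:four}
\ip{X-\bar X}{W-\bar W}=G(X,\bar W)+G(\bar X,W)-G(X,W)\le G(X,\bar W)+G(\bar X,W)
\end{equation}
for $X\in\dom f$ and $W\in\dom(\rho f)^*$. Put
\[
x_k=X_k-\bar X,\quad w_k=W_k-\bar W,\quad y_k=Y_k-\bar X-\bar W,\quad u_k=Py_k,\quad v_k=Qy_k.
\]
By \eqref{eq:dr}, $y_{k-1}=x_k+w_k$ and $y_k=Px_k+Qw_k$. Hence
\begin{equation}\label{eq:uv}
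x_k=u_k+v_{k-1}-v_k,\qquad w_k=v_k+u_{k-1}-u_k .
\end{equation}
Moreover, $\|y_{k-1}\|^2-\|y_k\|^2=\|Qx_k\|^2+\|Pw_k\|^2+2\ip{x_k}{w_k}$. As $G(X_k,W_k)=0$, this becomes
\begin{equation}\label{eq:energy}
\|y_{k-1}\|^2-\|y_k\|^2=\|Qx_k\|^2+\|Pw_k\|^2+2G(X_k,\bar W)+2G(\bar X,W_k).
\end{equation}
In particular, the distance to each fixed point is nonincreasing, and so is $d_k$.

We may assume that $d_0>0$. Let $\Pi_k$ be the projection of $Y_k$ onto $\cP+\cD$, and choose the reference point $\bar X+\bar W=\Pi_N$. Set $\gamma=(d_0^2-d_N^2)^{1/2}$ and $R=d_0+\gamma$. For $0\le k\le N$, the projection inequality gives
\[
d_N^2+\|\Pi_N-\Pi_k\|^2\le\|Y_N-\Pi_k\|^2\le d_k^2\le d_0^2,
\]
so $\|\Pi_N-\Pi_k\|\le\gamma$. Consequently,
\begin{equation}\label{eq:drift}
d_N\le\|y_k\|\le R,\qquad\|u_k\|\le e_\cP(Y_k)+\gamma,\qquad\|v_k\|\le e_\cD(Y_k)+\gamma.
\end{equation}
Summing \eqref{eq:energy} yields
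\[
\sum_{k=1}^N\big(G(X_k,\bar W)+G(\bar X,W_k)\big)\le\tfrac12(R^2-d_N^2)=\gamma R .
\]

We now pair primal and dual iterates from different times. By \eqref{eq:four} and the last display,
\[
\sum_{1\le k<j\le N}\ip{x_k}{w_j}\le N\gamma R .
\]
By \eqref{eq:uv} and orthogonality, $\ip{x_k}{w_j}=\ip{u_k}{u_{j-1}-u_j}+\ip{v_{k-1}-v_k}{v_j}$. The first term telescopes in $j$ and the second in $k$, so
\[
\sum_{1\le k<j\le N}\ip{x_k}{w_j}=\sum_{k=1}^N\ip{u_k}{u_k-u_N}+\sum_{j=1}^N\ip{v_0-v_{j-1}}{v_j}.
\]
With $\tilde u=\frac1N\sum_{k=1}^Nu_k$ and $\|v_0-v_{j-1}\|\le2R$, we obtain
\[
\frac1N\sum_{k=1}^N\|u_k\|^2\le\ip{\tilde u}{u_N}+\frac{2R}N\sum_{k=1}^N\|v_k\|+\gamma R .
\]
The point $\bar X$ is the projection of $X_\circ+PY_N=\bar X+u_N$ onto $\cP$, so $u_N$ is normal to $\cP$ at $\bar X$. Since $\bar X+\tilde u=X_\circ+P\tilde Y$, it follows that $\ip{\tilde u}{u_N}\le R\,e_\cP(\tilde Y)$. Adding the average of $\|v_k\|^2\le R\|v_k\|$ and using \eqref{eq:drift}, we find
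\[
(d_0-\gamma)R=d_N^2\le\frac1N\sum_{k=1}^N\|y_k\|^2\le R\Big(e_\cP(\tilde Y)+\frac3N\sum_{k=1}^Ne_\cD(Y_k)+4\gamma\Big).
\]
Division by $R$ proves the first claim. The relations \eqref{eq:uv} are unchanged when $(x,u)$ and $(w,v)$ are exchanged, and $v_N$ is normal to $\cD$ at $\bar W$. The same argument applied to $\sum_{k<j}\ip{w_k}{x_j}$ therefore proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:eb}}

We view a matrix $F$ as a flow on the bipartite graph of rows and columns. It sends $F_{ij}$ from row $i$ to column $j$, and a negative entry denotes flow in the opposite direction. The supply of row $i$ is $(F\ones_n)_i$, and that of column $j$ is $-(F^\top\ones_m)_j$. Two matrices have the same supplies exactly when their images under $Q$ agree. The total positive supply is
\begin{equation}\label{eq:supply}
s(F)=\tfrac12\big(\|F\ones_n\|_1+\|F^\top\ones_m\|_1\big)=s(QF)\le\|QF\|_1\le\sqrt{mn}\,\|QF\|.
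\end{equation}
For a set of rows $I$ and a set of columns $J$, let
\[
E^{IJ}=\ones_I\ones_n^\top-\ones_m\ones_J^\top\in L^\perp .
\]
This matrix equals $1$ on $I\times J^c$, $-1$ on $I^c\times J$, and $0$ elsewhere. The net supply of the node set $I\cup J$ is $\ip F{E^{IJ}}$. In particular, every $\bar X\in\cX$ satisfies
\begin{equation}\label{eq:cut}
\bar X(I,J^c)-\bar X(I^c,J)=p(I)-q(J).
\end{equation}

We use two classical facts. The first is Gale's theorem \cite{gale}: supplies that sum to zero can be routed in a capacitated network if and only if the net supply of each node set is at most the capacity of the arcs leaving it. The second is flow decomposition \cite[Theorem 3.5]{amo}: every $F$ is a sum of flows on simple paths, of total value $s(F)$, and flows on simple cycles, all of which agree with $F$ in sign entrywise. Let $F^{\rm p}$ be the sum of the path flows. Simple paths and cycles have at most $2\ell$ edges, and $\|F^{\rm p}\|_\infty\le s(F)$. Thus
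\begin{equation}\label{eq:path}
QF^{\rm p}=QF,\qquad\|F^{\rm p}\|_1\le2\ell s(F),\qquad\|F^{\rm p}\|^2\le2\ell s(F)^2\le\kappa^2\|QF\|^2 .
\end{equation}

Under Assumption~\ref{ass}(a), and for $\bar X\in\cP$, a matrix $\bar W\in L^\perp$ lies in $\cD$ if and only if its slack $\Gamma=\rho(C+\nabla h_0(\bar X))-\bar W$ is nonnegative on $\cE$ and zero on the support of $\bar X$. In that case
\begin{equation}\label{eq:slack}
G(\bar X+F,\bar W)=\psi(F)+\ip\Gamma F\qquad\text{whenever }\bar X+F\in\dom f,
\end{equation}
where $\psi(F)=\rho\big(h_0(\bar X+F)-h_0(\bar X)-\ip{\nabla h_0(\bar X)}F\big)$. The function $\psi$ is convex on $\R^{m\times n}$, and $\psi(F)\le\frac{\rho M}2\|F\|^2$.

The next lemma shows that small changes of the marginals can be routed at quadratic cost.

\begin{lemma}\label{lem:route}
Let Assumption~\ref{ass} hold. Let $\bar X\in\cP$, $\bar W\in\cD$, and $V\in L^\perp$ with $D\|V\|\le1$. In case (a), suppose also that $V$ is normal to $\cD$ at $\bar W$. Then there is a matrix $F$ with
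\[
QF=V,\qquad\|F\|\le\kappa\|V\|,\qquad G(\bar X+F,\bar W)\le\tfrac A2\|V\|^2.
\]
\end{lemma}

\begin{proof}
Let $s=s(V)$. Then $s\le\delta$ by \eqref{eq:supply}, and every node set has net supply at most $s$.

\emph{Case (a).} Call $(i,j)\in\cE$ tight if $\Gamma_{ij}=0$. Every entry in the support of $\bar X$ is tight. For each tight entry, create an arc $i\to j$ of infinite capacity and an arc $j\to i$ of capacity $(s/\delta)\bar X_{ij}$. We check Gale's condition for the supplies of $V$ and a node set $I\cup J$.

If $I\times J^c$ contains a tight entry, the outgoing capacity is infinite. Otherwise $\bar X(I,J^c)=0$, and the outgoing capacity is $(s/\delta)\bar X(I^c,J)$. By \eqref{eq:cut}, $\bar X(I^c,J)$ is either at least $\delta$ or zero. In the first case the capacity is at least $s$. In the second, $E^{IJ}$ vanishes on the support of $\bar X$ and is nonpositive on all tight entries. The slack $\Gamma-tE^{IJ}$ then shows that $\bar W+tE^{IJ}\in\cD$ for small $t>0$. Since $V$ is normal to $\cD$, the net supply $\ip V{E^{IJ}}$ is at most zero.

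Hence a feasible flow exists. Let $F$ be the path part of the associated matrix of net flows. It is supported on tight entries and satisfies $F\ge-\bar X$. By \eqref{eq:slack}, $G(\bar X+F,\bar W)=\psi(F)$, and all three claims follow from \eqref{eq:path}.

\emph{Case (b).} Give both arcs $i\to j$ and $j\to i$ capacity $(s/\delta)\bar X_{ij}$. By \eqref{eq:cut} and indecomposability, every nonempty proper node set has outgoing capacity
\[
\frac s\delta\big(\bar X(I,J^c)+\bar X(I^c,J)\big)\ge\frac s\delta|p(I)-q(J)|\ge s.
\]
A feasible flow again exists, and its path part $F$ satisfies $|F_{ij}|\le(s/\delta)\bar X_{ij}\le\bar X_{ij}$. For $|t|\le1$, \eqref{eq:curv} gives
\[
0\le G(\bar X+tF,\bar W)\le t\ip{\rho(C+U)-\bar W}F+\frac{\rho t^2}2\sum_{\bar X_{ij}>0}\Big(M+\frac\lambda{\bar X_{ij}}\Big)F_{ij}^2 .
\]
Letting $t\to0$ from both sides shows that the linear term is zero. By \eqref{eq:path}, $\|F\|\le\kappa\|V\|$ and
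\[
\sum_{\bar X_{ij}>0}\frac{F_{ij}^2}{\bar X_{ij}}\le\frac s\delta\|F\|_1\le\frac{2\ell s^2}\delta\le\frac{\kappa^2}\delta\|V\|^2.
\]
Taking $t=1$ completes the proof.
\end{proof}

The definition of $\delta$ and indecomposability enter the proof of Theorem~\ref{thm:main} only here, as lower bounds on the mass that $\bar X$ places on a cut. This justifies the alternative choice of $\delta$ described after that theorem.

\begin{proof}[Proof of \eqref{eq:deb}]
Let $\bar W$ be the projection of $QW$ onto $\cD$. Write $b=\|QW-\bar W\|$ and $g=G(\bar X,W)$, and assume that $b>0$. For $0<\tau\le1/D$, apply Lemma~\ref{lem:route} to the normal vector $V=\tau(QW-\bar W)/b$. By \eqref{eq:four},
\[
\tau b=\ip F{QW-\bar W}=\ip F{W-\bar W}-\ip F{PW}\le\tfrac A2\tau^2+g+\kappa\tau\|PW\|.
\]
Thus $b\le\kappa\|PW\|+A\tau/2+g/\tau$. If $g>0$, choose $1/\tau=\max\{D,\sqrt{A/(2g)}\}$. If $g=0$, let $\tau\to0$.
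\end{proof}

\begin{proof}[Proof of \eqref{eq:peb} and \eqref{eq:leb}]
Let $\bar X$ be the projection of $X$ onto $\cP$, and put $x=X-\bar X$, so that $\|Qx\|=r$. We first find $F$ with $QF=-Qx$ and $\|F\|\le\kappa r$ such that the point $\hat X=\bar X+\frac12(x+F)\in\cX$ satisfies
\begin{equation}\label{eq:repair}
G(\hat X,\bar W)\le\tfrac12G(X,\bar W)+\tfrac A4r^2 .
\end{equation}
In case (b), this follows from Lemma~\ref{lem:route} with $V=-Qx$ and the convexity of $G(\cdot,\bar W)$.

In case (a), take $F=-x^{\rm p}$. The cycle part $Z=x+F$ lies entrywise between $0$ and $x$, so $\hat X\in\dom f$. At entries of $\cE$ with $\Gamma_{ij}>0$ we have $\bar X_{ij}=0$, and hence $0\le Z_{ij}\le x_{ij}$. Both $Z$ and $x$ vanish outside $\cE$. Therefore $\ip\Gamma Z\le\ip\Gamma x$. Together with $\psi(Z/2)\le\frac12\psi(x)+\frac12\psi(F)$ and \eqref{eq:slack}, this proves \eqref{eq:repair}.

Since $\hat X\in\cX$, \eqref{eq:qg} gives $G(\hat X,\bar W)=\rho(f(\hat X)-f^\star)\ge\dist(\hat X,\cP)^2/(2B)$. The point $\bar X$ is also the projection of $\bar X+x/2$ onto $\cP$. Thus
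\[
\tfrac12\|x\|\le\tfrac12\|F\|+\dist(\hat X,\cP)\le\tfrac12\kappa r+\sqrt{B\,G(X,\bar W)+ABr^2/2},
\]
which implies \eqref{eq:peb}.

In the linear case, write $Z=\sum_\nu t_\nu\chi_\nu$, where $t_\nu>0$ and the cycles $\chi_\nu$ agree with $x$ in sign. Each $\bar X+t_\nu\chi_\nu$ is feasible and strictly closer to $X$ than $\bar X$ is. It is therefore not optimal, so $\ip C{\chi_\nu}\ge\eta$. In particular, $Z=0$ if $\eta=\infty$. Otherwise,
\[
G(X,\bar W)=\ip\Gamma x\ge\ip\Gamma Z=\rho\ip CZ\ge\rho\eta\sum_\nu t_\nu\ge\frac{\rho\eta}{\sqrt{2\ell}}\|Z\|.
\]
In both cases, $\|x\|\le\kappa r+\|Z\|$ gives \eqref{eq:leb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

Let $\hat D=D$ in cases (i) and (ii), and $\hat D=D+\sqrt{2\ell}/(\rho\eta)$ in case (iii), so that $K=\hat Dd_0$. We claim that
\begin{equation}\label{eq:claim}
N\ge100(S+\hat Dd_j)\quad\Longrightarrow\quad d_{j+N}\le0.995\,d_j .
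\end{equation}
Since $d_j\le d_0$, the hypotheses also hold for the run started at $Y_j$. We may therefore take $j=0$ and $d:=d_0>0$.

This time, choose the reference point $\bar X+\bar W=\Pi_0$, so that $\|y_k\|\le\|y_0\|=d$. Let $\tilde X$ and $\tilde W$ be the averages of $X_k$ and $W_k$ over $1\le k\le N$. Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^N\big(\|PW_k\|^2+2G(X_k,\bar W)+2G(\bar X,W_k)\big)\le d^2 .
\end{equation}
By convexity, and by telescoping \eqref{eq:uv},
\begin{equation}\label{eq:avg}
\max\{G(\tilde X,\bar W),\,G(\bar X,\tilde W)\}\le\frac{d^2}{2N},\qquad
\max\{\dist(\tilde X,\cX),\,\|P\tilde W\|\}\le\frac{2d}N .
\end{equation}
From \eqref{eq:dr} we have $e_\cP(Y_k)\le\dist(X_k,\cP)$ and $e_\cD(Y_k)=\dist(QW_k,\cD)$ for $k\ge1$. The same relations hold for the averages.

\emph{Case (i).} The solution is unique, and $\|X_k-X^\star\|\le\|y_{k-1}\|\le d$ because the prox is nonexpansive. Strong convexity therefore gives $\|X_k-X^\star\|^2\le2B\,G(X_k,\bar W)$. By \eqref{eq:sum} and Cauchy--Schwarz, the average of $e_\cP(Y_k)$ is at most $d\sqrt{B/N}$. Applying \eqref{eq:deb} to $\tilde W$ and using \eqref{eq:avg}, we get
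\[
e_\cD(\tilde Y)+\frac3N\sum_{k=1}^Ne_\cP(Y_k)\le d\Big(\frac{\sqrt A+3\sqrt B}{\sqrt N}+\frac{2\kappa+Dd/2}N\Big).
\]
Here $S=A+B\ge2\sqrt{AB}\ge2\kappa$, since $\mu\le M$.

\emph{Case (ii).} Applying \eqref{eq:deb} to each $W_k$, and using \eqref{eq:sum} and Cauchy--Schwarz, gives
\begin{equation}\label{eq:dualavg}
\frac1N\sum_{k=1}^Ne_\cD(Y_k)\le d\Big(\frac{\kappa+\sqrt A}{\sqrt N}+\frac{Dd}{2N}\Big).
\end{equation}
As $2Dd\le N$, we may apply \eqref{eq:peb} to $\tilde X$. With \eqref{eq:avg}, this yields
\[
e_\cP(\tilde Y)+\frac3N\sum_{k=1}^Ne_\cD(Y_k)\le d\Big(\frac{3\kappa+3\sqrt A+\sqrt{2B}}{\sqrt N}+\frac{2\kappa+2\sqrt{2AB}+3Dd/2}N\Big).
\]
Here $S=\kappa^2+A+B$.

\emph{Case (iii).} Now $A=0$ and $S=\kappa^2$. Combining \eqref{eq:dualavg} with \eqref{eq:leb} for $\tilde X$ gives
\[
e_\cP(\tilde Y)+\frac3N\sum_{k=1}^Ne_\cD(Y_k)\le d\Big(\frac{3\kappa}{\sqrt N}+\frac{2\kappa+3\hat Dd/2}N\Big).
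\]

By Cauchy--Schwarz, the right-hand side is in every case at most
\[
d\Big(\sqrt{\frac{20S}N}+\frac{2(S+\hat Dd)}N\Big)\le d\big(\sqrt{0.2}+0.02\big)<\frac d2 .
\]
Lemma~\ref{lem:block} then gives $d^2-d_N^2\ge d^2/100$, which proves \eqref{eq:claim}.

We apply \eqref{eq:claim} to consecutive blocks of lengths $\lceil100(S+0.995^iK)\rceil$, $i=0,1,\dots$. Since $S\ge1$, the first $j$ blocks contain at most $101Sj+20000K$ steps. After them, the distance to the fixed points is at most $0.995^jd_0\le e^{-j/200}d_0$. Hence, for $k\ge20000K$,
\[
d_k\le e^{1/200}d_0\exp\Big(-\frac{k-20000K}{20200S}\Big).
\]
Finally, $\|Y^\star-\Pi_k\|\le d_k$ by \eqref{eq:energy}, so $\|Y_k-Y^\star\|\le2d_k$. This gives the second inequality in \eqref{eq:main} for $k\ge cK$. For $k<cK$ it follows from $d_k\le d_0$. The first inequality is the nonexpansiveness of the prox. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
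We use case (i) with $\mu=M=\alpha$, $\delta=1/n$ and $\kappa^2=2n^3$. Since $pq^\top=X_\circ$ and $0\le X^\star_{ij}\le1/n$, we have $\|X^\star-pq^\top\|\le\|X^\star\|\le n^{-1/2}$.

Every $\bar W\in\cD$ satisfies $\bar W_{ij}\le\rho(1+\alpha/n)$ for all $i,j$, and $\bar W_{ij}\ge0$ on the support of $X^\star$. Given $(i,j)$, choose $(i,j')$ and $(i',j)$ in this support. Since $\bar W\in L^\perp$,
\[
\bar W_{ij}=\bar W_{ij'}+\bar W_{i'j}-\bar W_{i'j'}\ge-\rho(1+\alpha/n).
\]
It follows that $d_0\le n^{-1/2}+\rho(n+\alpha)$. Put $H=n^{3/2}\sqrt{1+1/\alpha}$, so that $\rho(1+\alpha)n^3=1/(\rho\alpha)=H$. Then $S\le3H$, $K=n^2d_0\le2H$ and $d_0\le2\sqrt{1+1/\alpha}$. The claim follows from \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For $h=\frac\alpha2\|\cdot\|^2$ we have $\prox_{\rho f}(Y)=\omega[Y-\rho C]_+$, where $\omega=1/(1+\rho\alpha)$. Adding a constant to all entries of $C$, and $\rho$ times that constant to all entries of $Y_0$, only translates the sequence $Y_k$ and the fixed points. We may therefore use costs with negative entries.

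\emph{A tree instance.} Assume that $m\le n$, transposing if necessary. Let $\mathcal T$ be the spanning tree with edges $(\min(j,m),j)$ for $j\le n$ and $(j+1,j)$ for $j<m$. Let $X^\star\geq 0$ have support $\mathcal T$ and total mass one, and let $p,q$ be its marginals. Put $C=-\alpha X^\star+t\ones_{\mathcal T^c}$ with $t>0$. Then $Y^\star=X^\star$ is a fixed point. Write $y_{\mathcal T}$ for $y$ with its entries outside $\mathcal T$ set to zero. If $y_0=Y_0-Y^\star$ is small enough, then $y_k=Y_k-Y^\star$ stays small, and
\begin{equation}\label{eq:lin}
X_{k+1}-X^\star=\omega(y_k)_{\mathcal T},\qquad y_{k+1}=\omega P(y_k)_{\mathcal T}+Q\big(y_k-\omega(y_k)_{\mathcal T}\big).
\end{equation}

Let $\sigma$ be the minimum of $\|V_{\mathcal T}\|$ over unit vectors $V\in L^\perp$. It is positive because $\mathcal T$ is connected. The matrix with entries $i-\min(j,m)$ lies in $L^\perp$. Its squared norm is at least $nm(m^2-1)/12$, while that of its restriction to $\mathcal T$ is $m-1$. Testing with this matrix and with the all-ones matrix gives
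\[
\sigma^2\le\frac{24}{\kappa^2},\qquad\sigma^2\le\frac{m+n-1}{mn}\le\frac34 .
\]
A minimizer $V$ satisfies $QV_{\mathcal T}=\sigma^2V$. With $\tau=\sqrt{1-\sigma^2}$, we can thus write $V_{\mathcal T}=\sigma(\tau U+\sigma V)$ for a unit vector $U\in L$. Restricting this identity to $\mathcal T$ gives $U_{\mathcal T}=\tau(\tau U+\sigma V)$. The plane spanned by $U$ and $V$ is therefore invariant under \eqref{eq:lin}, and in this orthonormal basis the iteration has the matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}\omega\tau^2&\omega\sigma\tau\\-\omega\sigma\tau&1-\omega\sigma^2\end{pmatrix}.
\end{equation}

\emph{Part (i).} Let $A=\rho M\kappa^2$ and $B=1/(\rho\mu)$. Suppose first that $A<600B$. Take $\alpha=\mu$, uniform marginals and $C=-\alpha pq^\top$, so that $X^\star=Y^\star=pq^\top$. For a small nonzero $y_0\in L$, we get $X_{k+1}-X^\star=y_{k+1}=\omega y_k$. The claim follows from $\omega\ge e^{-1/B}\ge e^{-601/S}$.

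Now suppose that $A\ge600B$. Take the tree instance with $\alpha=M$, and put $a=\rho M$. Then $a^2\kappa^2\ge A/B\ge600$. This gives $a\ge2\sigma$ and, since $\kappa^2\ge16$, also $A\ge96$. The number $1-z$ is an eigenvalue of \eqref{eq:matrix} if and only if
\[
(1+a)z^2-(a+2\sigma^2)z+\sigma^2=0 .
\]
The left-hand side is positive at $z=0$ and equals $4\sigma^4/a^2-\sigma^2\le0$ at $z=2\sigma^2/a$. There is thus a root with $0<z\le48/A\le1/2$, and
\[
1-z\ge e^{-2z}\ge e^{-96/A}\ge e^{-192/S}.
\]
Let $y_0$ be a small eigenvector for $1-z$. If $(y_0)_{\mathcal T}$ were zero, \eqref{eq:lin} would give $y_1=Qy_0$, forcing the eigenvalue to be $0$ or $1$. Hence $X_{k+1}-X^\star=(1-z)^k(X_1-X^\star)\ne0$.

\emph{Part (ii).} Take the tree instance with $\alpha=0$. The matrix \eqref{eq:matrix} is then $\tau$ times a rotation, so $\|y_k\|=\tau^k\|y_0\|$ for small $y_0$ in the invariant plane. Since $\sigma^2\le3/4$, we have $\tau\ge e^{-\sigma^2}\ge e^{-24/\kappa^2}$. The objective is proportional to $t$, so by Lemma~\ref{lem:qg} it satisfies \eqref{eq:qg} with the given $\mu$ when $t$ is large.

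\emph{Part (iii).} Take $|I|=\lfloor m/2\rfloor$, $|J|=\lfloor n/2\rfloor$ and $E=E^{IJ}$. Since $|I|/m$ and $|J|/n$ lie in $[1/3,1/2]$,
\[
\|E\|^2=|I||J^c|+|I^c||J|\ge\tfrac49mn .
\]
Choose $p$ and $q$ whose entries are positive multiples of $\delta$, with $q(J)=\delta\max(|I|,|J|)$ and $p(I)=q(J)+\delta$. This is possible because $1/\delta>\max(m,n)$, and the mass gap is then $\delta$.

Let $\theta=\delta/\|E\|^2$. The vectors $p'=p-\theta E\ones_n$ and $q'=q-\theta E^\top\ones_m$ are nonnegative, since no entry is changed by more than $\delta$. They satisfy $p'(I)=q'(J)$ and $p'(I^c)=q'(J^c)$. They are therefore the marginals of some $X'\ge0$ supported on $(I\times J)\cup(I^c\times J^c)$. Note that $X'+\theta E\in\cX$, so $X'\notin\cX$. For $t>0$, set
\[
C=-\alpha X'+\frac t\rho\ones_{I^c\times J},\qquad Y_0=X'-tE .
\]
Suppose that $Y_k=X'+(k\theta-t)E$ and $k\theta\le t$. Then
\[
Y_k-\rho C=(1+\rho\alpha)X'-(t-k\theta)\ones_{I\times J^c}-k\theta\ones_{I^c\times J}.
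\]
Hence $X_{k+1}=X'$ and $W_{k+1}\in L^\perp$, and \eqref{eq:dr} gives $Y_{k+1}=Y_k+\theta E$. By induction, $X_k=X'$ for $1\le k\le t/\theta$.

It remains to compare $t/\theta$ with $d_0$. The problem with cost $-\alpha X'$ in which the block $I^c\times J$ is forbidden is feasible, because $p(I)\ge q(J)$. Take one of its fixed points. For large $t$, the added cost makes its slack nonnegative on $I^c\times J$, so it is also a fixed point of our instance. Thus $d_0\le t\|E\|+O(1)$ as $t\to\infty$. For large $t$ it follows that
\[
\frac t\theta=\frac{t\|E\|^2}\delta\ge\frac{2\sqrt{mn}}{3\delta}\,t\|E\|\ge\frac{\sqrt{mn}}{2\delta}\,d_0 .
\]
Finally, $2d_0\ge\|Y_k-Y_0\|=k\theta\|E\|$ for $k=\lfloor t/\theta\rfloor$, so $d_0\to\infty$ as $t\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:gl}}

At $\bar X=\frac12\mathrm{Id}$ we have
\[
\rho\,\partial f(\bar X)=\big\{W:\ W_{11}=W_{22}=\rho,\ \|[(W_{12},W_{21})]_+\|\le\sqrt2\rho\big\},
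\]
while $L^\perp=\{W:W_{11}+W_{22}=W_{12}+W_{21}\}$. These sets meet only at $\rho\ones_2\ones_2^\top$, so $\bar X\in\cP$ and $\cD=\{\rho\ones_2\ones_2^\top\}$. For small $t>0$, let
\[
W=\rho\begin{pmatrix}1&\cos t+\sin t\\\cos t-\sin t&1\end{pmatrix}\in\rho\,\partial f(\bar X),\qquad Y_0=\bar X+W .
\]
Then $X_1=\bar X$ and $\|Y_1-Y_0\|=\|PW\|=\rho(1-\cos t)$. The antisymmetric $2\times2$ matrices lie in $L^\perp$, so $d_0\ge e_\cD(Y_0)\ge\sqrt2\rho\sin t$. By nonexpansiveness, $\|Y_k-Y^\star\|\ge d_0-k\|Y_1-Y_0\|$. For each fixed $k$, we conclude that
\[
\liminf_{t\to0}\frac{\|Y_k-Y^\star\|}{d_0}\ge1 .
\]
Since $d_0\to0$ as $t\to0$, this contradicts \eqref{eq:main} for any $k>cK+cS\log3$. \qed

\end{document}
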